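# Bayes optimal learning of hard attention on long sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the tokens selected by an attention layer reveal about its weights when sequences are long. We study the single-layer attention-indexed model with Gaussian tokens and symmetric, rotationally invariant weights with bounded spectrum. The data are $n\ge1$ sequences of length $T\to\infty$ in dimension $d$, with $nT\log T$ proportional to $d^2$. We prove that the Bayes-optimal estimation error equals that of Gaussian matrix denoising at an explicit signal-to-noise ratio, and that one eigendecomposition attains it. For hardmax, pairs of tokens that select each other reduce this ratio by exactly one quarter. If each token instead samples one target from its softmax row, the ratio peaks at the freezing temperature, where it is $4/3$ times the hardmax value. When the selections of a fixed number of i.i.d. heads are pooled without head labels, every head can be learned in polynomial time with the same limiting error as if it were observed alone.

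## 1 Introduction

A self-attention layer decides which tokens of a sequence each token should read. When attention is sharp, the attention matrix is essentially a list of pointers. How much these pointers reveal about the weights is a basic statistical question, and high-dimensional teacher–student models can answer it with exact constants.

**The attention-indexed model.** Boncoraglio, Troiani, Erba and Zdeborová [1] introduced such a model for weights of extensive rank. In its single-layer tied version, tokens $x_1,\dots,x_T\in\mathbb R^d$ and a symmetric matrix $S$ define

$$
h_{ac}=\frac{x_a^\top Sx_c-\delta_{ac}\operatorname{Tr}S}{\sqrt d},\qquad
y_{ac}=\frac{e^{\beta h_{ac}}}{\sum_{c'}e^{\beta h_{ac'}}}. \tag{1}
$$

They apply the replica method at fixed $T$, with $n\propto d^2$ sequences. When the whole softmax matrix $y$ is observed, their equations are explicit for every $T$. For hardmax ($\beta=\infty$), only the position of each row maximum is observed. The symmetry of $h$ couples these positions, and their explicit treatment stops at $T=2$.

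**Long sequences.** We consider the opposite extreme. A pointer into a sequence of length $T$ carries up to $\log T$ nats, which suggests the limit

$$
d,T\to\infty,\qquad n\ge1,\qquad \frac{nT\log T}{d^2}\to\gamma\in(0,\infty). \tag{2}
$$

Here $T$ may grow arbitrarily slowly. It may also be of order $d^2/\log d$, with a single training sequence.

**Our contributions.** For one layer, under the assumptions of Section 2, we prove the following.

- The Bayes-optimal estimation error is that of one Gaussian observation of $S$. It is attained by shrinking the eigenvalues of a sum over the selected pairs (Theorem 3.1).
- Under hardmax, half of the tokens belong to mutual pairs, and the two pointers of such a pair are worth only one. This gives a factor $3/4$ in the signal-to-noise ratio. For $n\to\infty$ we also obtain the optimal test log-loss (Corollary 4.1).
- For pointers sampled from the softmax, we compute the dependence on temperature. Random pointers at the freezing temperature are more informative than deterministic ones (Corollary 4.2).
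- Pooling a fixed number of i.i.d. heads does not increase the limiting error, even for polynomial-time learners (Theorem 4.3).

The proofs do not use replicas. The main step shows that, given the pointers and the weights, the tokens are within relative entropy $o(d^2)$ of an explicit Gaussian law. We do not treat stacked layers or rates of convergence.

**Further related work.** The analysis in [1] builds on quadratic networks [2], for which rigorous matrix-sensing asymptotics appear in [3]. Training dynamics of attention-indexed models are studied in [4], and argmax labels with a fixed number of classes in [5]. To our knowledge, the Bayes-optimal error in the limit (2) has not been considered.

The closest scaling occurs in linear associative memories, which store $P$ random associations up to $P\log P\sim d^2/2$ [6, 7]. Those works concern storage without a teacher or symmetry, and there the Hebbian sum is suboptimal.

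The freezing scale $\beta\asymp\sqrt{\log T}$ comes from the random energy model [8] and is familiar for attention [9]. The reciprocity of nearest-neighbour relations is a classical topic [10]. Specialization transitions are known for committee machines [11] and low-rank attention heads [12].

Our denoiser is the rotationally invariant estimator of [13], whose error formula appears in [2, 14]. Comparing a conditioned law with an exponential tilt goes back to Csiszár [15]. Our clustering step follows Guédon and Vershynin [16].

## 2 Setting

For symmetric $d\times d$ matrices write $\langle A,B\rangle=\frac1d\operatorname{Tr}(AB)$ and $\|A\|^2=\langle A,A\rangle$. A GOE matrix has density proportional to $e^{-d\operatorname{Tr}Z^2/4}$.

The prior on $S$ is rotationally invariant. We assume that:

- the empirical spectral law of $S$ converges in probability to a law $\mu$ that is not a point mass;
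- $\mathbb P(\|S\|_{\rm op}>K)\to0$ for some constant $K$;
- $\|S\|^2$ is uniformly integrable.

Let $\bar s$ and $Q$ be the first two moments of $\mu$. The main example is the prior of [1], $S=WW^\top/\sqrt{rd}$ with $W\in\mathbb R^{d\times r}$ standard Gaussian and $r/d\to\rho\in(0,\infty)$. It has $Q=1+\rho$.

The $N=nT$ tokens are independent standard Gaussian vectors, independent of $S$. They form the rows of $X\in\mathbb R^{N\times d}$. Each token $a$ independently draws a token $\pi(a)$ of its own sequence from the row $y_{a\cdot}$ of (1). With $\beta_c=\sqrt{2\log T/Q}$, we assume either

$$
\beta/\beta_c\to b\in(0,\infty),\qquad\text{or}\qquad\beta=b=\infty .
$$

The second case is the hardmax model of [1].

The learner knows the model and observes $\mathcal D=(X,\pi)$. The Bayes-optimal estimation error and test log-loss are

$$
\mathcal E_{\rm BO}=\inf_{\hat S}\mathbb E\|\hat S(\mathcal D)-S\|^2,\qquad
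\mathcal L_{\rm BO}=H(\pi_{\rm new}\mid X_{\rm new},\mathcal D),
$$

where $(X_{\rm new},\pi_{\rm new})$ is a fresh labelled sequence.

## 3 Statistical and computational limits for long sequences

Let $\nu_t$ be the limiting spectral density of $\sqrt t\,S+Z$, where $Z$ is an independent GOE matrix. The denoising error and the denoiser are

$$
\operatorname{mmse}(t)=\frac1t\Big(1-\frac{4\pi^2}{3}\int\nu_t(x)^3dx\Big),\qquad
f_t(y)=\frac1{\sqrt t}\Big(y-2\,\mathrm{p.v.}\!\int\frac{\nu_t(x)}{y-x}dx\Big).
$$

We truncate the values of $f_t$ to $[-K,K]$.

The temperature enters through

$$
p(b)=\begin{cases}0,&b\le1,\\[2pt]
\displaystyle\Big(1-\frac1b\Big)\int_0^1\frac{du}{u^{1/b}+(1-u)^{1/b}},&1<b\le\infty,\end{cases}
\qquad
\kappa(b)=\min(b,1)^2\Big(1-\frac{p(b)}2\Big). \tag{3}
$$

We will see that $p$ is the fraction of tokens whose pointer is reciprocated. Set

$$
\hat q=\frac{4\kappa(b)\gamma}{Q},\qquad N_G=\Big(1-\frac{p(b)}2\Big)N .
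$$

> **Algorithm 1.**
> 1. Form the simple undirected graph $G$ with edges $\{a,\pi(a)\}$, $\pi(a)\ne a$. A mutual pair gives one edge.
> 2. Compute $Y=(2N_Gd)^{-1/2}\sum_{\{a,c\}\in G}(x_ax_c^\top+x_cx_a^\top)$.
> 3. Return $f_{\hat q}(Y)$.

**Theorem 3.1 (Equivalence with Gaussian denoising).** In the setting of Section 2 and the limit (2), there is a coupling with a GOE matrix $Z$, independent of $S$, such that

$$
\|Y-\sqrt{\hat q}\,S-Z\|\to0\quad\text{in probability}.
$$

Moreover,

$$
\lim\mathcal E_{\rm BO}=\lim\mathbb E\|f_{\hat q}(Y)-S\|^2=\operatorname{mmse}(\hat q).
$$

The proof occupies Appendices A–D. In [1], the signal-to-noise ratio $\hat q$ depends on the overlap of the estimator with $S$, and message passing iterates the resulting equations. Here $\hat q$ is explicit, and no iteration is needed.

The reason is that almost every selected pair has the same score to leading order. Each edge therefore acts as one noisy linear observation of $S$, with a known strength. Appendix C shows that the other constraints imposed by the labels are worth only $o(d^2)$ nats.

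## 4 Results for hardmax, sampled and multi-head attention

The assumptions of Theorem 3.1 remain in force.

**Hardmax target.** Formula (3) gives $p(\infty)=1/2$ and $\kappa(\infty)=3/4$.

**Corollary 4.1 (Bayes-optimal errors for hardmax).** For $\beta=\infty$, we have $\hat q=3\gamma/Q$ and $\mathcal E_{\rm BO}\to\operatorname{mmse}(3\gamma/Q)$. If also $n\to\infty$, then

$$
\frac{\mathcal L_{\rm BO}}{T\log T}\to\frac34\cdot\frac{\operatorname{mmse}(3\gamma/Q)}{Q}.
$$

Merging mutual pointers matters. The ordinary Hebbian sum, with one term for each token with $\pi(a)\neq a$, is a Gaussian observation with signal-to-noise ratio only $\frac89\hat q$ (Appendix D).

For the Wishart prior, $\hat q=3\gamma/(1+\rho)$. The ratio decreases with the width because the known identity component of $S$ takes a growing share of each winning score.

**Sampled softmax target.** If the whole softmax matrix is observed, the optimal estimation error does not depend on $\beta\in(0,\infty)$ [1]. One sample per row behaves differently. Since $p(b)>0$ for $b>1$, Theorem 3.1 gives the following.

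**Corollary 4.2 (Most informative temperature).** At fixed $\gamma$, the ratio $\hat q$ has a unique maximum at $b=1$, where it equals $4\gamma/Q$. Pointers sampled at this temperature achieve the hardmax error with three quarters of the data.

Below $b=1$, cooling raises the scores of the selected pairs. Above $b=1$, those scores are already maximal to leading order, and further cooling only produces mutual pairs. For example, $\kappa(1)=1$, $\kappa(2)\approx0.81$ and $\kappa(\infty)=0.75$.

**Multi-head target.** Fix $M$ and draw $S_1,\dots,S_M$ independently from the prior. Each head produces pointers $\pi_m$ on the same tokens, with independent sampling. For each $a$, the learner sees only the multiset $\{\pi_1(a),\dots,\pi_M(a)\}$. For hardmax, this amounts to observing the average of the $M$ attention matrices.

**Theorem 4.3 (Pooled heads).** For every fixed $M$, every $b\in(0,\infty]$ and every $\gamma>0$,

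$$
\inf_{\hat S_1,\dots,\hat S_M}\ \mathbb E\min_{\omega}\frac1M\sum_{m=1}^M\|\hat S_{\omega(m)}-S_m\|^2\to\operatorname{mmse}(\hat q),
$$

where $\omega$ ranges over permutations. A polynomial-time algorithm attains this limit.

On the scale (2) there is thus no specialization threshold and no computational gap. The algorithm, given in Appendix E, assigns all but a vanishing fraction of the edges to the correct head. It does so even when $\gamma$ is too small for accurate estimation of the weights.

## References

[1] F. Boncoraglio, E. Troiani, V. Erba, L. Zdeborová. Bayes optimal learning of attention-indexed models. arXiv:2506.01582.

[2] A. Maillard, E. Troiani, S. Martin, F. Krzakala, L. Zdeborová. Bayes-optimal learning of an extensive-width neural network from quadratically many samples. arXiv:2408.03733.

[3] Y. Xu, A. Maillard, L. Zdeborová, F. Krzakala. Fundamental limits of matrix sensing: exact asymptotics, universality, and applications. COLT 2025.

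[4] Y. Xu, M. Sagitova, L. Zdeborová, F. Krzakala. High-dimensional learning dynamics of attention-indexed models. arXiv:2609.03858.

[5] E. Cornacchia et al. Learning curves for the multi-class teacher-student perceptron. arXiv:2203.12094.

[6] A. Giorlandino, S. Goldt, A. Maillard. Factual recall in linear associative memories: sharp asymptotics and mechanistic insights. arXiv:2605.10795.

[7] N. Barnfield, J. Kim, E. Nichani, J. D. Lee, Y. M. Lu. Sharp capacity thresholds in linear associative memory. arXiv:2605.05189.

[8] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B 24 (1981).

[9] T. Hayase, R. Karakida. A model-agnostic scaling rule behind the critical inverse temperature in softmax self-attention. arXiv:2605.12697.

[10] G. Schwarz, A. Tversky. On the reciprocity of proximity relations. J. Math. Psych. 22 (1980).

[11] B. Aubin et al. The committee machine: computational to statistical gaps in learning a two-layers neural network. NeurIPS 2018.

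[12] L. Catteau, O. Duranthon, L. Zdeborová. Attention head specialization: phase transitions in sample complexity. arXiv:2611.26228.

[13] J. Bun, R. Allez, J.-P. Bouchaud, M. Potters. Rotational invariant estimator for general noisy matrices. IEEE Trans. Inf. Theory 62 (2016).

[14] F. Pourkamali, J. Barbier, N. Macris. Matrix inference in growing rank regimes. arXiv:2306.01412.

[15] I. Csiszár. Sanov property, generalized I-projection and a conditional limit theorem. Ann. Probab. 12 (1984).

[16] O. Guédon, R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. Probab. Theory Relat. Fields 165 (2016).

[17] P. Biane. On the free convolution with a semi-circular distribution. Indiana Univ. Math. J. 46 (1997).

[18] D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory V. Invent. Math. 132 (1998).

[19] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory 51 (2005).

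[20] M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. 6 (1996).

## A Notations and preliminary results

### A.1 Reduction to a fixed spectrum

There are sets of spectra, of probability tending to one, such that every sequence chosen from them is bounded by $K$ and converges to $\mu$. A limit that holds along all such sequences holds uniformly on these sets. Revealing the spectrum can only help the learner, and our estimators are bounded and do not use it. Uniform integrability handles the remaining spectra.

We may therefore take $S=O\Lambda O^\top$ with $O$ Haar and $\Lambda$ deterministic. Call its law $P_S$. Dividing $S$ by $\|S\|$ and multiplying $\beta$ by $\|S\|$ changes neither the labels nor $b$. From now on $\|S\|=Q=1$ for each head, and $K,\bar s$ refer to the rescaled prior.

Write

$$
\lambda=\sqrt{2\log T},\qquad b_*=\min(b,1),\qquad\theta=b_*\lambda,\qquad t_d=\frac{2\theta^2N_G}{d^2}\to\hat q .
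$$

By (2), eventually $T\le d^2$, and $d^2/\log d\lesssim N=o(d^2)$. Also $\theta^2N_G=2\kappa N\log T=O(d^2)$. Constants $C$ do not depend on $d$.

### A.2 Gaussian denoising

For symmetric $V$ define

$$
\Phi(V)=\frac1{d^2}\log\int e^{d^2\langle S,V\rangle/2}P_S(dS),\qquad
\Pi_V(dS)=e^{d^2[\langle S,V\rangle/2-\Phi(V)]}P_S(dS).
$$

The function $\Phi$ is convex, conjugation invariant and $\frac12$-Lipschitz for $\|\cdot\|$. The posterior of $S$ given $Y_t=\sqrt t\,S+Z$ is $\Pi_{\sqrt tY_t}$.

The following formulas are known. We include a proof because the version in [14] assumes optimality of the denoiser.

**Lemma A.1.** The function $\operatorname{mmse}$ is continuous on $(0,\infty)$. For $t>0$, $\|S-f_t(Y_t)\|^2\to\operatorname{mmse}(t)$ in probability, and

$$
d^{-2}I(S;Y_t)\to\mathcal I(t):=\frac14\int_0^t\operatorname{mmse}(u)\,du .
$$

*Proof.* The pair $(S,Z)$ converges to a free pair $(\mathsf s,\mathsf z)$ with $\mathsf z$ semicircular. Put $\mathsf y=\sqrt t\,\mathsf s+\mathsf z$. We use two published facts.

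- By [17], the densities $\nu_t$ are compactly supported and uniformly Hölder continuous, with continuous Hilbert transforms.
- By [18], $\mathbb E[\mathsf z\mid\mathsf y]=2\,\mathrm{p.v.}\int\nu_t(x)(\mathsf y-x)^{-1}dx$, with squared norm $\frac{4\pi^2}3\int\nu_t^3$.

The first fact and weak continuity of $t\mapsto\nu_t$ give continuity of $\operatorname{mmse}$. The second gives $\mathbb E[\mathsf s\mid\mathsf y]=f_t(\mathsf y)$ and $1-\int f_t^2\,d\nu_t=\operatorname{mmse}(t)$. This proves the claim about $f_t(Y_t)$.

The posterior mean $\hat S=2\nabla\Phi(\sqrt tY_t)$ commutes with $Y_t$. Its eigenvalues lie in $[-K,K]$ and are ordered like those of $Y_t$. To see the ordering, apply monotonicity of $\nabla\Phi$ to two matrices that differ by swapping two eigenvalues.

Partition $\mathbb R$ into intervals $J_1,\dots,J_k$ of $\nu_t$-mass $1/k$, and put $P_j=\mathbf 1_{J_j}(Y_t)$. By the ordering, the squared distance from $\hat S$ to the span of the $P_j$ is at most $4K^2\max_j\|P_j\|^2$, which tends to $4K^2/k$. Also,

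$$
\langle\hat S,P_j\rangle=\mathbb E[\langle S,P_j\rangle\mid Y_t]\to\int_{J_j}f_t\,d\nu_t
$$

in probability. Hence $\limsup\mathbb E\|\hat S\|^2\le\int f_t^2\,d\nu_t+4K^2/k$ for every $k$. The minimum mean-square error therefore tends to $\operatorname{mmse}(t)$. By [19] it equals $4d^{-2}\partial_tI(S;Y_t)$, and integration finishes the proof. ∎

Lipschitz functions act Lipschitz-continuously on symmetric matrices in Frobenius norm, and $f_t$ is a uniform limit of such functions. Thus

$$
\|Y-\tilde Y\|\to0\quad\Longrightarrow\quad\|f_t(Y)-f_t(\tilde Y)\|\to0. \tag{4}
$$

## B The attention graph

Appendices B and C allow $M\ge1$ heads. Head $m$ has graph $G_m$ and adjacency matrix $A_m$. Let $G=\bigcup_mG_m$, with degree function $\deg$. We write $\mathbf S,\boldsymbol\pi$ for all the weights and all the pointers, including head labels. Statements without a head index apply to each head.

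**Lemma B.1.**

(a) $\mathbb P(\pi(1)=1)\to0$ and $\mathbb E|h_{1\pi(1)}-\theta|=o(\lambda)$.

(b) $\mathbb E\deg(1)^k\le C_k$ for every $k$.

(c) $|G_m|/N_G\to1$ in probability.

(d) $\mathbb E|G_m\cap G_{m'}|=o(N)$ for $m\ne m'$.

(e) $I(X;\boldsymbol\pi\mid\mathbf S)\le M\kappa N\log T+o(d^2)$.

*Proof.* Write $\pi(a)=\arg\max_cu_{ac}$, where $u_{ac}=h_{ac}+\xi_{ac}/\beta$. The $\xi_{ac}$ are independent standard Gumbel variables, one for each ordered pair.

For fixed $k$, call $(x_1,\dots,x_k)$ *typical* if $|x_a^\top S^2x_c/d-\delta_{ac}|\le d^{-1/3}$ for all $a,c\le k$. By Bernstein's inequality this fails with probability $e^{-\Omega(d^{1/3})}$.

Given $S$ and typical tokens, the vectors $(h_{1c},\dots,h_{kc})$, $c>k$, are i.i.d. centred Gaussians with covariance $I+O(d^{-1/3})$. On the ball of radius $\log d$, their density is $1+o(1)$ times the product of its marginals. So, conditionally, for functions $\varphi_i$ with values in $[0,1]$,

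$$
\mathbb E\prod_{i\le k}\varphi_i(h_{ic})\le2\prod_{i\le k}\mathbb E\varphi_i(h_{ic})+e^{-\Omega(\log^2d)}. \tag{5}
$$

Both exceptional terms are smaller than any power of $1/T$.

**(a)** Given $x_1$, the off-diagonal entries of row 1 are i.i.d. Gaussians of variance $1+o_P(1)$, while $h_{11}=O_P(1)$. Their maximum is $(1+o_P(1))\lambda$, which treats hardmax.

For $0\le w<1$, binomial concentration shows that $T^{1-w^2+o_P(1)}$ entries exceed $w\lambda$. For finite $b$, the entries near $w\lambda$ therefore have total weight $T^{1-w^2+2bw+o_P(1)}$. On $[0,1]$ this exponent has its unique maximum at $w=b_*$. Hence, in all cases,

$$
h_{1\pi(1)}=(b_*+o_P(1))\lambda,\qquad-\log y_{1\pi(1)}=(1-b_*^2+o_P(1))\log T. \tag{6}
$$

Since $\max_c|h_{1c}|/\lambda$ is bounded in $L^2$, (a) follows.

**(b)** Condition on typical $x_1,\dots,x_k$. Let $F_i$ be the distribution function of $u_{ic}$ for $c>k$, so that $V_i=F_i(u_{i,k+1})$ is uniform. Given also token $k+1$ and the variables $\xi_{i,k+1}$, the probability that $\pi(1)=\dots=\pi(k)=k+1$ is at most

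$$
(\min_iV_i)^{T-k-1}\le\prod_iV_i^{(T-k-1)/k}.
$$

Each factor has mean $k/(T-1)$. Averaging over the Gumbel variables and applying (5) bounds the unconditional probability by $C_kT^{-k}$. All factorial moments of the in-degree are therefore bounded.

**(c)** We have

$$
|G_m|=\#\{a:\pi(a)\ne a\}-\tfrac12\#\{a:\pi(\pi(a))=a\ne\pi(a)\}.
$$

Resampling $(x_a,\xi_{a\cdot})$ changes only $\pi(a)$ and those pointers whose old or new target is $a$. By (b) and the Efron–Stein inequality, $\operatorname{Var}(|G_m|\mid S)=O(N)$. It remains to show that token 1 is reciprocated with probability tending to $p$.

*Case $b\le1$.* By exchangeability and Cauchy–Schwarz, this probability is

$$
\mathbb E\sum_{c\ne1}y_{1c}y_{c1}\le\mathbb E\sum_{c\ne1}y_{1c}^2\le\mathbb E\max_{c\ne1}y_{1c}.
$$

Let $z_1>z_2>\cdots$ be the off-diagonal entries of row 1. The Poisson limit of Gaussian extremes gives $\lambda(z_1-z_j)\Rightarrow\log(\tau_j/\tau_1)$ jointly, where the $\tau_j$ are unit-rate Poisson arrival times. Thus

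$$
\frac1{\max_{c\ne1}y_{1c}}\ge\sum_{j\le k}e^{-\beta(z_1-z_j)}\Rightarrow\sum_{j\le k}(\tau_1/\tau_j)^b .
$$

The last sum diverges as $k\to\infty$. Consequently

$$
\mathbb E\sum_{c\ne1}y_{1c}^2\to0. \tag{7}
$$

*Case $b>1$.* Put $\eta=1/b\in[0,1)$. Let $\Psi$ be the standard Gaussian tail, define $a_T$ by $T\Psi(a_T)=1$, and set $\tilde u=\lambda(u-a_T)$. For $\sigma=1+O(d^{-1/3})$,

$$
T\Psi\big((a_T+z/\lambda)/\sigma\big)\to e^{-z}.
$$

By log-concavity of $\Psi$, the left side is at most $2e^{-(1+o(1))z}$, uniformly in $z$. Since $\mathbb Ee^{s\xi}=\Gamma(1-s)$ for $s<1$, dominated convergence gives, for typical $(x_1,x_2)$,

$$
T\,\mathbb P(\tilde u_{ic}>z)\to\Gamma(1-\eta)e^{-z},\qquad i=1,2,\quad c\ge3.
$$

By (5), an exceedance in both rows at the same $c$ has probability $o(1/T)$. The two maxima $\max_{c\ge3}\tilde u_{ic}$ thus converge to independent copies of a variable $R$, where $e^{-R}$ is exponential with rate $\Gamma(1-\eta)$.

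Put $\zeta=\lambda(h_{12}-a_T)$. Given typical $x_1$, $T$ times its density tends to $e^{-z}$. Conditional on $x_1$ and $\zeta=z$, the token $x_2$ is a standard Gaussian vector plus a vector of length $O_P(\lambda)$ along $Sx_1$. The pair $(x_1,x_2)$ is therefore still typical with probability tending to one, and $h_{11},h_{22}=O_P(1)$.

Let $U=e^{\eta\xi-R}$, with $\xi$ an independent Gumbel variable, and let $\psi(z)=\mathbb P(U>e^{-z})$. Under the conditioning above,

$$
\mathbb P(\pi(1)=2,\ \pi(2)=1)\to\psi(z)^2,\qquad
\mathbb P(\pi(1)=2,\ \pi(2)\ne1)\to\psi(z)(1-\psi(z)).
$$

Sum over the $T-1$ targets of token 1 and apply Fatou's lemma. The probabilities of a reciprocated and an unreciprocated pointer have lower limits at least $\int\psi^2e^{-z}dz$ and $\int\psi(1-\psi)e^{-z}dz$. These integrals add up to $\mathbb EU=1$, so both bounds are limits.

The first integral is $\mathbb E\min(U_1,U_2)$ for independent copies of $U$. Write $U_i=E_i'E_i^{-\eta}/\Gamma(1-\eta)$ with independent standard exponentials. Then

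$$
\mathbb E\min(U_1,U_2)=\frac1{\Gamma(1-\eta)}\,\mathbb E\frac1{E_1^\eta+E_2^\eta}
=\frac{\Gamma(2-\eta)}{\Gamma(1-\eta)}\int_0^1\frac{du}{u^\eta+(1-u)^\eta}=p .
$$

**(d)** For $b\le1$,

$$
\mathbb E|G_m\cap G_{m'}|\le N\,\mathbb E\sum_{c\ne1}y^{(m)}_{1c}\big(y^{(m')}_{1c}+y^{(m')}_{c1}\big)=o(N)
$$

by Cauchy–Schwarz and (7).

For $b>1$, part (a) shows that all but $o_P(N)$ shared edges satisfy $h_e^{(m)}+h_e^{(m')}>(2-\varepsilon)\lambda$. The maximum of a given row of $h^{(m)}+h^{(m')}$ is $(\|S_m+S_{m'}\|+o_P(1))\lambda$. Independence of the Haar rotations gives $\langle S_m,S_{m'}\rangle\to\bar s^2<1$. For small $\varepsilon$, only $o_P(N)$ rows therefore contain such an entry. Each row generates at most one edge of $G_m$, which proves (d).

**(e)** Encode $\pi_m$ by first giving every token one of four marks: fixed point, smaller member of a mutual pair, larger member of a mutual pair, or other. Then list the targets of the tokens with the second or fourth mark. There are exactly $|G_m|$ such tokens, and these data determine $\pi_m$. Hence

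$$
H(\pi_m)\le N\log4+\mathbb E|G_m|\log T .
$$

By (6) and Fatou's lemma, $H(\boldsymbol\pi\mid X,\mathbf S)\ge M(1-b_*^2-o(1))N\log T$. Subtract, and use $1-p/2-(1-b_*^2)=\kappa$. ∎

## C From the attention graph to Gaussian denoising

### C.1 The tokens given the labels

Let $\mathcal G$ be the event $\max_a\deg(a)\le d^{1/8}$. It depends only on the labels, and $\mathbb P(\mathcal G)\to1$ by Lemma B.1(b). Define a symmetric operator on $\mathbb R^{N\times d}$ by

$$
\mathcal MX=\mathbf 1_{\mathcal G}\,\frac\theta{\sqrt d}\sum_mA_mXS_m .
$$

Its trace is zero and its norm is at most $MK\theta d^{-3/8}\to0$. Let $\mathbb Q_{\mathbf S,\boldsymbol\pi}=\mathcal N(0,(I-\mathcal M)^{-1})$. Its density relative to the standard Gaussian law is

$$
\det(I-\mathcal M)^{1/2}\exp\Big(\mathbf 1_{\mathcal G}\,\theta\sum_m\sum_{e\in G_m}h_e^{(m)}\Big). \tag{8}
$$

**Lemma C.1.** We have $\mathbb E\,\mathrm{KL}(\mathbb P_{X\mid\mathbf S,\boldsymbol\pi}\,\|\,\mathbb Q_{\mathbf S,\boldsymbol\pi})=o(d^2)$. Moreover, there is a standard Gaussian matrix $X_0$, independent of $(\mathbf S,\boldsymbol\pi)$, such that

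$$
X'=X_0+\tfrac12\mathcal MX_0\qquad\text{satisfies}\qquad\mathbb E\|X-X'\|_F^2=o(d^2).
$$

*Proof.* By (8), the expected divergence equals

$$
I(X;\boldsymbol\pi\mid\mathbf S)-\theta\,\mathbb E\,\mathbf 1_{\mathcal G}\sum_m\sum_{e\in G_m}h_e^{(m)}-\tfrac12\mathbb E\log\det(I-\mathcal M).
$$

We estimate the three terms up to $o(d^2)$ using Lemma B.1. By (e), the first is at most $\frac12M\theta^2N_G$. Since $\sum_{e\in G_m}|h_e-\theta|\le\sum_a|h_{a\pi(a)}-\theta|$, parts (a) and (c) show that the second is $-M\theta^2N_G$. The third is $\frac14(1+o(1))\mathbb E\operatorname{Tr}\mathcal M^2$, where

$$
\operatorname{Tr}\mathcal M^2=2\theta^2\,\mathbf 1_{\mathcal G}\sum_{m,m'}|G_m\cap G_{m'}|\,\langle S_m,S_{m'}\rangle=O(d^2).
$$

By (c) and (d), it equals $\frac12M\theta^2N_G$. The leading terms cancel.

Talagrand's inequality [20] states that $W_2^2(\nu,\mathcal N(0,\Sigma))\le2\|\Sigma\|_{\rm op}\mathrm{KL}(\nu\,\|\,\mathcal N(0,\Sigma))$. Applied conditionally on $(\mathbf S,\boldsymbol\pi)$, it gives $X_0$ with $\mathbb E\|X-(I-\mathcal M)^{-1/2}X_0\|_F^2=o(d^2)$. Replacing $(I-\mathcal M)^{-1/2}$ by $I+\mathcal M/2$ costs at most $C\,\mathbb E\operatorname{Tr}\mathcal M^4=o(d^2)$ in mean square. ∎

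### C.2 Weighted sums over edges

For edge weights $w\in\{0,\pm1,\pm2\}^G$, let $B=B_w$ be the weighted adjacency matrix. Define

$$
Y(w)=\frac{X^\top BX}{\sqrt{2N_Gd}},\qquad
\bar w_m=\frac1{N_G}\sum_{e\in G_m}w_e,\qquad
v(w)=\frac1{N_G}\sum_{e\in G}w_e^2 .
$$

**Proposition C.2.**

(i) Let $w$ be a function of $\boldsymbol\pi$ such that $\bar w_m\to\ell_m$ and $v(w)\to v$ in probability, for constants $\ell_m,v$. There is a GOE matrix $Z$, independent of $\mathbf S$, with

$$
\mathbb E\Big\|Y(w)-\sqrt{\hat q}\sum_m\ell_mS_m-\sqrt v\,Z\Big\|\to0 .
$$

(ii) In probability,

$$
\max_w\Big|\,\|Y(w)\|^2-v(w)-\hat q\,\Big\|\sum_m\bar w_mS_m\Big\|^2\Big|\to0 .
$$

*Proof. Step 1: replacing $X$ by $X'$.* Put $D_c=\sum_{a\sim c}\deg(a)$. Cauchy–Schwarz gives $\|Bz\|_2^2\le4\sum_cD_cz_c^2$. By Jensen's and Young's inequalities,

$$
\sum_cD_c^3\le\sum_c\sum_{a\sim c}\deg(c)^2\deg(a)^3\le\sum_a\deg(a)^6 .
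$$

Hölder's inequality now gives $\|Bz\|_2\le2\|\deg\|_6\|z\|_3$. Therefore

$$
\|BX\|_{\rm op}\le2\|\deg\|_6\,\|X\|_{2\to3},\qquad\|X\|_{\rm op}\le N^{1/6}\|X\|_{2\to3}. \tag{9}
$$

For a standard Gaussian matrix, Chevet's inequality gives $\mathbb E\|X\|_{2\to3}\le C(\sqrt d+N^{1/3})=O(N^{1/3})$. By Gaussian concentration, all moments of $N^{-1/3}\|X\|_{2\to3}$ are bounded. By Lemma B.1(b), so are those of $N^{-1/6}\|\deg\|_6$.

We also have $\|B\,\mathcal MX_0\|_{\rm op}\le C\theta d^{-1/4}\|X_0\|_{\rm op}$. Together these bounds give

$$
\mathbb E\max_w\big(\|BX\|_{\rm op}^2+\|BX'\|_{\rm op}^2\big)\le CN .
$$

For any two matrices $X,X'$,

$$
\|X^\top BX-X'^\top BX'\|_F\le\|X-X'\|_F\big(\|BX\|_{\rm op}+\|BX'\|_{\rm op}\big). \tag{10}
$$

Define $Y'(w)$ using $X'$ in place of $X$. The norm $\|Y(w)-Y'(w)\|$ is the left side of (10) divided by $d\sqrt{2N_G}$. Lemma C.1 thus yields $\mathbb E\max_w\|Y(w)-Y'(w)\|\to0$.

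*Step 2: the signal.* Fix $(\mathbf S,\boldsymbol\pi)$ in $\mathcal G$, and fix $w$. For a deterministic $N\times N$ matrix $F$,

$$
\mathbb E\|X_0^\top FX_0-(\operatorname{Tr}F)I\|_F^2\le2d^2\|F\|_F^2 .
$$

Apply this to the cross terms of $X'^\top BX'$, with $F=BA_m$ and $\|F\|_F\le Cd^{1/8}\sqrt N$. The term quadratic in $\mathcal M$ has Frobenius norm at most $\|\mathcal MX_0\|_F\|B\,\mathcal MX_0\|_{\rm op}$, whose mean is $O(\theta d^{3/4}\sqrt N)$. Since $\operatorname{Tr}(BA_m)=2N_G\bar w_m$, we obtain

$$
\mathbb E_{X_0}\Big\|Y'(w)-\sqrt{t_d}\sum_m\bar w_mS_m-W\Big\|\le C\theta d^{-1/4},\qquad W=\frac{X_0^\top BX_0}{\sqrt{2N_Gd}}. \tag{11}
$$

*Step 3: the noise.* Put $c_j=\frac1d\operatorname{Tr}\big(B\sqrt{d/(2N_G)}\big)^j$. Then $c_1=0$ and $c_2=v(w)$. For $j\ge3$ we have $c_j\to0$, because $\|B\|_{\rm op}\sqrt{d/N_G}\to0$.

The standard Wick expansion for a compound Wishart matrix gives

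$$
\mathbb E\,\tfrac1d\operatorname{Tr}W^k=\sum_{\mathcal P\in\mathrm{NC}(k)}\prod_{J\in\mathcal P}c_{|J|}+O(1/d),\qquad
\operatorname{Var}\big(\tfrac1d\operatorname{Tr}W^k\big)=O(d^{-2}),
$$

where $\mathrm{NC}(k)$ denotes the noncrossing partitions. Under the hypotheses of (i), the spectral law of $W$ therefore converges in probability, in the $W_2$ metric, to the semicircle law of variance $v$.

The conditional law of $W$ is rotationally invariant. Keep its eigenvectors and replace its ordered eigenvalues by those of an independent GOE matrix. The result is a GOE matrix $Z$, independent of $(\mathbf S,\boldsymbol\pi)$, with $\|W-\sqrt vZ\|\to0$ in probability. Since $\mathbb E[\|W\|^2\mid\boldsymbol\pi]\le C$, and $Y'(w)=W$ outside $\mathcal G$, the convergence holds in mean. This proves (i).

*Step 4: uniformity.* Fix $(\mathbf S,\boldsymbol\pi)$ in $\mathcal G$ with $\|\deg\|_6\le C_1N^{1/6}$. These conditions have probability arbitrarily close to one for large $C_1$.

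For each $w$ we have $\|W\|^2=v(w)+o_P(1)$, and $\langle W,S_m\rangle$ has mean zero and variance $O(d^{-2})$. With (11), this proves the estimate in (ii) for each individual $Y'(w)$, with bounds independent of $w$.

By (9) and (10), the map $X_0\mapsto\|Y'(w)\|$ is $O(1/d)$-Lipschitz on $\{\|X_0\|_{2\to3}\le CN^{1/3}\}$, a set of probability tending to one. Extend it to all matrices with the same Lipschitz constant. The individual estimate determines the median of the extension up to $o(1)$. By Gaussian concentration, a deviation of size $\varepsilon$ from this median has probability $e^{-\Omega(\varepsilon^2d^2)}$. There are at most $5^{MN}=e^{o(d^2)}$ choices of $w$, so a union bound and Step 1 prove (ii). ∎

## D Bayes optimal analysis of one head

Throughout this appendix $M=1$ and $t=\hat q$.

### D.1 Proof of Theorem 3.1

Proposition C.2(i) with $w\equiv1$ gives $\mathbb E\|Y-Y_t\|\to0$. By (4) and Lemma A.1, the error of Algorithm 1 tends to $\operatorname{mmse}(t)$. It remains to show that no estimator does better.

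By rotational invariance, $\pi$ is independent of $S$ when $X$ is not observed. Let $\mathbb Q$ be the joint law that keeps the true law of $(S,\pi)$ and draws $X$ from $\mathbb Q_{S,\pi}$. Lemma C.1 says that $\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=o(d^2)$.

Put $V=\mathbf 1_{\mathcal G}\sqrt{t_d}\,Y$. The exponent in (8) equals $d^2\langle S,V\rangle/2$, and the determinant depends on $S$ only through its fixed spectrum. So the posterior of $S$ under $\mathbb Q$ is exactly $\Pi_V$. If $P_{\mathcal D}$ is the true posterior, the chain rule and the coupling above give

$$
\mathbb E\,\mathrm{KL}(P_{\mathcal D}\,\|\,\Pi_V)=o(d^2),\qquad\mathbb E\|V-\sqrt tY_t\|\to0. \tag{12}
$$

Fix $s>0$ and introduce $\tilde Y=\sqrt s\,S+\tilde Z$, with a GOE matrix $\tilde Z$ independent of everything else. Then

$$
\begin{aligned}
I(S;\tilde Y\mid\mathcal D)
&=\mathbb E\,\mathrm{KL}(P_{\mathcal D,\tilde Y}\,\|\,\Pi_V)-\mathbb E\,\mathrm{KL}(P_{\mathcal D}\,\|\,\Pi_V)\\
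&\ge\mathbb E\log\frac{d\Pi_{V+\sqrt s\tilde Y}}{d\Pi_V}(S)-o(d^2)\\
&=d^2\,\mathbb E\Big[\tfrac{\sqrt s}2\langle S,\tilde Y\rangle-\Phi(V+\sqrt s\tilde Y)+\Phi(V)\Big]-o(d^2).
\end{aligned}
$$

The inequality drops the nonnegative term $\mathbb E\,\mathrm{KL}(P_{\mathcal D,\tilde Y}\,\|\,\Pi_{V+\sqrt s\tilde Y})$.

Since $\Phi$ is Lipschitz, (12) lets us replace $V$ by $\sqrt tY_t$. The main term then becomes exactly $I(S;\tilde Y\mid Y_t)=I(S;Y_{t+s})-I(S;Y_t)$. Hence

$$
I(S;\tilde Y\mid\mathcal D)\ge d^2\big[\mathcal I(t+s)-\mathcal I(t)-o(1)\big]. \tag{13}
$$

For any estimator $\hat S(\mathcal D)$, compare the law of $\tilde Y$ given $S$ with that of $\sqrt s\,\hat S+\tilde Z$. The formula for the divergence between two Gaussians gives

$$
I(S;\tilde Y\mid\mathcal D)\le\frac{sd^2}4\,\mathbb E\|S-\hat S\|^2. \tag{14}
$$

Thus $\liminf\mathcal E_{\rm BO}\ge s^{-1}\int_t^{t+s}\operatorname{mmse}(u)\,du$. Letting $s\downarrow0$ completes the proof. ∎

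For the ordinary Hebbian sum, take $w_e=2$ on mutual pairs and $w_e=1$ elsewhere. Then $\ell=1/(1-p/2)$ and $v=(1+p)/(1-p/2)$. Proposition C.2(i) gives the signal-to-noise ratio $\hat q\,\ell^2/v$, which equals $\frac89\hat q$ when $p=1/2$.

### D.2 Proof of Corollary 4.1

Only the log-loss remains.

*Lower bound.* Let $J_n=I(S;\mathcal D)$ for $n$ sequences. By (12),

$$
\frac{J_n}{d^2}=\mathbb E\big[\tfrac12\langle S,V\rangle-\Phi(V)\big]+o(1)\to\mathcal I(t).
$$

Hardmax labels are determined by $(S,X)$, so $\mathcal L_{\rm BO}=J_{n+1}-J_n$. This increment is nonincreasing in $n$. Taking $n'=\lceil(1+\varepsilon)n\rceil$ and using $n\to\infty$, we get

$$
\mathcal L_{\rm BO}\ge\frac{J_{n'}-J_n}{n'-n}=\frac{d^2}{\varepsilon n}\big[\mathcal I((1+\varepsilon)t)-\mathcal I(t)+o(1)\big].
$$

Since $td^2/(4n)\sim\frac34T\log T$, the lower bound follows as $\varepsilon\downarrow0$.

*Upper bound.* Let $\hat h$ be the scores of $\hat S=f_t(Y)$ on the fresh sequence. Use the encoding from Lemma B.1(e). Predict the marks uniformly, and predict each listed target by the softmax of $(\lambda\hat h_{ac})_{c\ne a}$.

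By Markov's inequality conditional on $x_a$,

$$
\log\sum_{c\ne a}e^{\lambda\hat h_{ac}}\le(1+\|\hat S\|^2+o_P(1))\log T .
$$

Given $S,\hat S,x_a$ and the row $h_{a\cdot}$, each $\hat h_{ac}$ with $c\ne a$ is Gaussian. Its variance is $O_P(1)$ and its mean is $h_{ac}\,x_a^\top S\hat Sx_a/x_a^\top S^2x_a$. Hence

$$
\lambda\hat h_{a\pi(a)}=(2\langle S,\hat S\rangle+o_P(1))\log T .
$$

A listed target therefore costs at most $(\|S-\hat S\|^2+o_P(1))\log T$. The costs divided by $\log T$ are bounded in $L^2$, so this estimate can be summed over the rows. By Lemma B.1, the expected number of listed targets is $(\frac34+o(1))T$, which gives the upper bound.

Finally, mix this predictor equally with the uniform one. This adds at most $\log2$ and caps the loss at $T\log T+\log2$, so the spectra discarded in Appendix A.1 do not contribute. ∎

## E The case of several heads

We prove Theorem 4.3.

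**Lower bound.** Fix a head $m$. Give the learner $(X,\pi_m)$ together with the weights and Gumbel variables of all other heads, and call these data $\mathcal D_m$. They determine the pooled labels. The added variables are independent of $(S_m,X,\pi_m)$, so (13) holds for $S_m$ and $\mathcal D_m$.

Given estimators $\hat S_1,\dots,\hat S_M$, let $\omega$ be the minimizing permutation. Revealing $\omega$ lowers the conditional mutual information in (13) by at most $\log M!$. The matrix $\hat S_{\omega(m)}$ is a function of $(\mathcal D_m,\omega)$, and $\tilde Z$ is independent of $(S_m,\mathcal D_m,\omega)$. So (14) applies and gives

$$
\liminf\mathbb E\|\hat S_{\omega(m)}-S_m\|^2\ge\operatorname{mmse}(\hat q).
$$

**Separating the edges.** For the analysis, assign each edge of $G$ to the first head that contains it. By Lemma B.1(c) and (d), each class has $(1+o_P(1))N_G$ edges and differs from the corresponding $G_m$ by $o_P(N)$ edges. Let $\mathcal C_{ee'}$ be one if $e,e'$ lie in the same class, and zero otherwise.

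For $e=\{a,c\}$ put $F_e=x_ax_c^\top+x_cx_a^\top$. The learner computes

$$
\mathcal K_{ee'}=\frac{\langle F_e,F_{e'}\rangle}{2d},\qquad
\hat{\mathcal C}=\frac{(N_G/\hat q)(\mathcal K-I)-\bar s^2\,\mathbf 1\mathbf 1^\top}{Q-\bar s^2}.
$$

We have $\|Y(w)\|^2=w^\top\mathcal Kw/N_G$ and $\langle S_m,S_{m'}\rangle\to\bar s^2+(Q-\bar s^2)\delta_{mm'}$. Proposition C.2(ii) therefore gives $w^\top(\hat{\mathcal C}-\mathcal C)w=o_P(N^2)$, uniformly over $w\in\{0,\pm1\}^G$. Polarizing with $(w\pm w')/2$ yields

$$
\max_{w,w'\in\{\pm1\}^G}\big|w^\top(\hat{\mathcal C}-\mathcal C)w'\big|=o_P(N^2). \tag{15}
$$

The learner maximizes $\sum_{e,e'}(\hat{\mathcal C}_{ee'}-\frac12)R_{ee'}$, to additive accuracy one, over positive semidefinite matrices $R$ with entries in $[0,1]$. This is a semidefinite program of polynomial size. Call its output $\hat R$.

By Grothendieck's inequality and (15), replacing $\hat{\mathcal C}$ by $\mathcal C$ changes the objective by $o_P(N^2)$, uniformly over feasible $R$. The matrix $\mathcal C$ is feasible, and every feasible $R$ satisfies

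$$
\sum_{e,e'}(\mathcal C_{ee'}-\tfrac12)(\mathcal C_{ee'}-R_{ee'})=\tfrac12\sum_{e,e'}|\mathcal C_{ee'}-R_{ee'}|.
$$

Hence $\sum_{e,e'}|\hat R_{ee'}-\mathcal C_{ee'}|=o_P(N^2)$.

Next, choose $M$ rows of $\hat R$ as centres, minimizing the total $\ell^1$ distance from each row to its nearest centre. Exhaustive search takes polynomial time because $M$ is fixed. Let $\hat G_1,\dots,\hat G_M$ be the resulting clusters.

Each true class contains a row within $o_P(N)$ of the indicator vector of that class, so the optimal cost is $o_P(N^2)$. Consequently, all but $o_P(N)$ edges are assigned to a centre within $N_G/3$ of their class indicator. With probability tending to one, distinct indicators are more than $N_G$ apart. The $M$ centres then match the $M$ classes bijectively. After relabelling, $|\hat G_m\triangle G_m|=o_P(N)$.

**Denoising.** The algorithm returns $\hat S_m=f_{\hat q}(Y(\mathbf 1_{\hat G_m}))$. Proposition C.2(ii) is uniform in $w$, so it applies to the data-dependent weights $\mathbf 1_{\hat G_m}-\mathbf 1_{G_m}$. It gives

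$$
\|Y(\mathbf 1_{\hat G_m})-Y(\mathbf 1_{G_m})\|\to0\quad\text{in probability}.
$$

By Proposition C.2(i), $Y(\mathbf 1_{G_m})$ is within $o_P(1)$ of $\sqrt{\hat q}\,S_m+Z$ for a GOE matrix $Z$ independent of $S_m$. Now (4) and Lemma A.1 show that $\mathbb E\|\hat S_m-S_m\|^2\to\operatorname{mmse}(\hat q)$ for every $m$. ∎
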